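\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,10in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Teps}{T_\varepsilon}
\newcommand{\Tnn}{T_\varepsilon^{n,n}}

\title{Entropic map estimation via a variance identity:\\ a short proof and the parametric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic transport maps give a differentiable notion of multivariate rank that can be estimated efficiently from data. The guarantee behind this, due to Masud, Werenski, Murphy and Aeron, is that the sample entropic map from a subgaussian measure to a compactly supported measure has mean squared error $O(n^{-1/2})$. Its proof combines duality, chaining and sample complexity bounds for the entropic cost. In this paper we give a short proof that uses only the marginal constraints, the Cauchy--Schwarz inequality and the variance of a sample mean. The main step is a one-line identity that compares the sample and population potentials without any a priori bound on the former. The same argument improves the rate to $O(n^{-1})$, holds pointwise, and needs only an exponential moment of the source. The soft rank energy and soft rank MMD inherit the improved rate.
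\end{abstract}

\section{Introduction}

On the real line, the rank of an observation is its image under the optimal transport map from the data distribution to the uniform distribution. This description makes sense in every dimension and leads to multivariate rank tests \cite{CGHH,DS}. Since optimal maps are hard to estimate in high dimensions, Masud, Werenski, Murphy and Aeron \cite{MWMA} replaced them by the entropic maps of \cite{PNW}, obtaining the \emph{soft rank}. Their main theorem \cite[Theorem 2]{MWMA} states that the entropic map from a subgaussian measure to a compactly supported measure is estimated from $n$ samples with mean squared error $O(n^{-1/2})$.

The proof in \cite{MWMA} is long. It passes through an intermediate one-sample map, and it uses an enlarged dual problem from \cite{PNW}, Dudley's inequality, and the empirical process bounds of \cite{MNW}. The last of these rest in turn on estimates for high derivatives of the potentials. Rigollet and Stromme \cite{RS} found a much simpler argument, but it requires both measures to be bounded.

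The contributions of the present paper are as follows.
\begin{itemize}
\item[\textbf{(C1)}] We give an elementary proof of \cite[Theorem 2]{MWMA} (Theorem \ref{thm:main}). From the theory of entropic transport it takes only the existence of the potentials that define the maps. Its core is the identity in \eqref{eq:key}.
\item[\textbf{(C2)}] The same proof gives the rate $n^{-1}$, at each point and under an exponential moment condition (Theorem \ref{thm:point}). To our knowledge, non-asymptotic bounds of this order were previously available only for a bounded source \cite{RS} or a finitely supported marginal \cite{GM}.
\item[\textbf{(C3)}] We deduce that the soft rank statistics converge at the same rate for subgaussian data as for bounded data (Corollary \ref{cor:stat}).
\end{itemize}

\paragraph{Paper outline:} Section \ref{sec:background} recalls entropic maps and the earlier approaches to their estimation. Section \ref{sec:results} states the results. Complete proofs are in the supplement.

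\paragraph{Notation:} We fix $\eps,r>0$, write $\|\cdot\|$ for the Euclidean norm, and set $\Omega=\{y\in\mathbb R^d:\|y\|\le r\}$. We abbreviate $\int h\,d\mu$ to $\mu h$ or $\mu[h]$. The measures $P,P^n$ always integrate the variable $x$, and $Q,Q^n$ always integrate $y$. Following \cite{MWMA}, $P$ is called $\sigma^2$-subgaussian if $P[\exp(\|x\|^2/(2d\sigma^2))]\le2$. The symbol $\lesssim$ hides an absolute constant. Table \ref{tab:notation} defines the remaining symbols.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline\hline
$P^n,\ Q^n$ & Empirical measures of independent $X_1,\dots,X_n\sim P$, $Y_1,\dots,Y_n\sim Q$\\ \hline
$\|h\|_n$ & $(Q^n[h^2])^{1/2}$\\ \hline
$\|Z\|_{L^p}$ & $(\E\|Z\|^p)^{1/p}$, with the expectation taken over the samples\\ \hline
$L(x)$ & $\exp(2r\|x\|/\eps)$\\ \hline
$A_p,\ A$ & $A_p=(P[L^p])^{1/p}$ and $A=A_1$\\ \hline
$B$ & $1/P[1/L]$\\ \hline
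\end{tabular}
\caption{Notation. The quantities $L$, $A_p$ and $B$ are all at least $1$.}\label{tab:notation}
\end{table}

\section{Background on Entropic Maps}\label{sec:background}

\subsection{Entropic Optimal Transport}

Let $P$ be a probability measure on $\mathbb R^d$ with $A<\infty$, and let $Q$ be a probability measure on $\Omega$. Entropic optimal transport minimizes $\int\frac12\|x-y\|^2d\pi+\eps\,\mathrm{KL}(\pi\,\|\,P\otimes Q)$ over couplings $\pi$ of $P$ and $Q$. Whenever the cost is $P\otimes Q$-integrable, there is a unique minimizer, and its density with respect to $P\otimes Q$ is
\begin{equation}\label{eq:gamma}
\gamma(x,y)=\exp\Big(\frac1\eps\Big[f(x)+g(y)-\frac12\|x-y\|^2\Big]\Big),
\end{equation}
where $(f,g)$ are the optimal dual potentials \cite[Theorem 4.2]{Nutz}. As usual, we choose versions for which the marginal constraints hold at every point:\footnote{They hold almost everywhere, so $Q[e^{g/\eps}]<\infty$ and the first equation defines $f$ on all of $\mathbb R^d$. Then $f-\frac12\|\cdot\|^2$ is $r$-Lipschitz, so $\exp([f(x)-\frac12\|x-y\|^2]/\eps)\le e^{f(0)/\eps}L(x)$ for $y\in\Omega$, and the second equation defines $g$ on all of $\Omega$. The potentials change only on null sets.}
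\begin{equation}\label{eq:marg}
Q[\gamma(x,\cdot)]=1\quad(x\in\mathbb R^d),\qquad P[\gamma(\cdot,y)]=1\quad(y\in\Omega).
\end{equation}
We write $\hat f,\hat g,\hat\gamma$ for the same objects built from $(P^n,Q^n)$, so that
\begin{equation}\label{eq:margn}
Q^n[\hat\gamma(x,\cdot)]=1\quad(x\in\mathbb R^d),\qquad P^n[\hat\gamma(\cdot,y)]=1\quad(y\in\Omega).
\end{equation}

\begin{definition}[Entropic map \cite{PNW}]
The \emph{entropic map} and the \emph{sample entropic map} are
\[
\Teps(x)\triangleq Q[y\,\gamma(x,y)],\qquad
\Tnn(x)\triangleq Q^n[y\,\hat\gamma(x,y)]
=\frac{\sum_j Y_j\exp\big([\hat g(Y_j)-\frac12\|x-Y_j\|^2]/\eps\big)}{\sum_j\exp\big([\hat g(Y_j)-\frac12\|x-Y_j\|^2]/\eps\big)}.
\]
Both are defined on all of $\mathbb R^d$ and take values in $\Omega$.
\end{definition}

\subsection{The Difficulty with an Unbounded Source}

The closest argument to ours is that of \cite{RS}, and we take its starting point: the population density $\gamma$ satisfies the sample constraints \eqref{eq:margn} up to errors of order $n^{-1/2}$. One must then conclude that $\hat g$ is close to $g$, up to a constant.

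In \cite{RS} this follows from strong concavity of the dual objective, which requires uniform bounds on both the population and the sample potentials. These fail when $P$ is unbounded. Gonzalez and Mena \cite{GM} treat subgaussian $P$ and finitely supported $Q$ by bounding the sample potentials on a good event and applying a peeling argument. Their constants depend on the number of atoms and on the smallest mass. A different route \cite{WMA} covers some unbounded targets, but it concerns another estimator and gives the slower rate $n^{-1/3}$.

We work with the ratio $w=e^{(\hat g-g)/\eps}$ in place of the difference $\hat g-g$. Testing the constraints against $w$ produces exactly a weighted variance of $w$. Once $w$ is normalized to have mean one, the weights are bounded below in terms of $\gamma$ alone. The sample potentials therefore never have to be bounded.

The resulting inequality, Lemma \ref{lem:stab}, belongs to a known family. Its relatives include the error bound of \cite[(4.3)]{RS}, the bound on the variance of the potentials by a $\chi^2$-divergence in \cite{PDNW}, and the stability of matrix scaling in \cite{Landa}. Lemma \ref{lem:density} is a variant of the standard pointwise bounds in \cite{MNW,MWMA}. Controlling sampling errors through the second moment of $\gamma$ is also central to \cite{Stromme}.

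\section{Convergence Rates}\label{sec:results}

\subsection{Estimation of the Entropic Map}

\begin{theorem}\label{thm:main}
Let $P$ be $\sigma^2$-subgaussian, let $Q$ be supported in $\Omega$, and put $s=r\sigma\sqrt d/\eps$. Then for every $n\ge1$,
\[
\E\|\Tnn-\Teps\|_{L^2(P)}^2\le\min\big\{b_1n^{-1/2},\ b_2n^{-1}\big\},
\]
where $b_1=182\,r^2e^{7s^2+10s}$ and $b_2=2048\,r^2e^{22s^2+20s}$.
\end{theorem}

The first bound is \cite[Theorem 2]{MWMA}, without the hypothesis $\sigma^2\ge r^2/(2d\log2)$ made there. Both bounds come from integrating the following pointwise estimate.

\begin{theorem}\label{thm:point}
Let $Q$ be supported in $\Omega$, let $p\in\{1,2\}$, and suppose that $A_p<\infty$. Then for every $x\in\mathbb R^d$ and $n\ge1$,
\[
\|\Tnn(x)-\Teps(x)\|_{L^p}\le\frac{8rA^{3/2}B^4A_p}{\sqrt n}\,L(x).
\]
\end{theorem}

The two theorems are proved in Section \ref{sec:proof} of the supplement. For bounded $P$ they also recover the bound in expectation of \cite[Theorem 4]{RS}.

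\begin{remark}
The short proof loses at most an absolute factor in the constant. The constant derived in \cite{MWMA} is at least an absolute multiple of $r^2\sqrt d\,e^{8s^2}$, and $7s^2+10s\le8s^2+25$. (The exponent is printed there as $8rd\sigma^2/\eps^2$. The computation that produces it, at the end of the proof of \cite[Lemma 3]{MWMA}, gives $8r^2d\sigma^2/\eps^2=8s^2$.)
\end{remark}

\subsection{Convergence of the Soft Rank Statistics}

Given measures $P_X,P_Y$ and $\lambda\in(0,1)$, the soft rank map $\mathtt R$ is the entropic map from $P_\lambda=\lambda P_X+(1-\lambda)P_Y$ to $\mathrm{Unif}([0,1]^d)$. Let $\hat{\mathtt R}$ be its sample version, computed from $m+n$ draws from each of these two measures. Let $P_X^m,P_Y^n$ be the empirical measures of further independent samples. For a symmetric kernel $k$, set
\[
D(\mu,\nu;R)\triangleq\iint k(R(x),R(x'))\,d(\mu-\nu)(x)\,d(\mu-\nu)(x').
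\]
The squared soft rank MMD of \cite{MWMA} is $D(P_X,P_Y;\mathtt R)$, and its sample version is $D(P_X^m,P_Y^n;\hat{\mathtt R})$. The choice $k(u,v)=-\|u-v\|$ gives the squared soft rank energy.

\begin{corollary}\label{cor:stat}
Let $P_X,P_Y$ be $\sigma^2$-subgaussian and let $k$ be $l$-Lipschitz in each argument. Let $\delta=\min\{b_1(m+n)^{-1/2},\,b_2(m+n)^{-1}\}$, with $b_1,b_2$ evaluated at $r=\sqrt d$. Then
\[
\big\|D(P_X^m,P_Y^n;\hat{\mathtt R})-D(P_X,P_Y;\mathtt R)\big\|_{L^2}^2
\lesssim\frac{l^2\delta}{\min(\lambda,1-\lambda)}+\frac{l^2d(m+n)}{mn}.
\]
\end{corollary}

This recovers \cite[Theorems 4 and 5]{MWMA} and closes the gap between their subgaussian and bounded rates. The deduction from Theorem \ref{thm:main} follows \cite{MWMA} and is given in Section \ref{sec:corproof}.

\section{Conclusion and Future Directions}

When the target is bounded, the convergence of the sample entropic map follows directly from the marginal constraints. Two limitations remain. The constants grow exponentially in $\eps^{-2}$, as in \cite{MWMA}. Also, Lemma \ref{lem:density} uses the boundedness of $Q$ in an essential way, so the argument does not decide whether the rate $n^{-1}$ holds between two subgaussian measures.

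\newpage
\centerline{\huge\textbf{Supplement}}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:point}}\label{sec:proof}

We state three lemmas, deduce the theorems, and then prove the lemmas. Throughout, $p\in\{1,2\}$ and $A_p<\infty$. The first lemma concerns only the population density.

\begin{lemma}\label{lem:density}
For all $x\in\mathbb R^d$ and $y,y'\in\Omega$,
\[
\gamma(x,y)\le B\,L(x)\qquad\text{and}\qquad\gamma(x,y')\le AB\,L(x)\,\gamma(x,y).
\]
\end{lemma}

Next we normalize $\gamma$ so that it meets the first sample constraint in \eqref{eq:margn}, and record its other marginal:
\[
\alpha(x)\triangleq Q^n[\gamma(x,\cdot)],\qquad q(x,y)\triangleq\frac{\gamma(x,y)}{\alpha(x)},\qquad\beta(y)\triangleq P^n[q(\cdot,y)].
\]
Thus $Q^n[q(x,\cdot)]=1$ for every $x$, and hence $Q^n\beta=1$. Let $w\triangleq e^{(\hat g-g)/\eps}$, where the free additive constant in $\hat g$ is chosen so that $Q^nw=1$. By \eqref{eq:gamma}, the ratio $\hat\gamma/(qw)$ depends only on $x$. So \eqref{eq:margn} gives
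\begin{equation}\label{eq:tilt}
\hat\gamma(x,y)=\frac{q(x,y)\,w(y)}{z(x)},\qquad z(x)\triangleq Q^n[q(x,\cdot)\,w].
\end{equation}
The second lemma is deterministic. It says that $w$ is close to $1$ whenever $\beta$ is.

\begin{lemma}\label{lem:stab}
For every realization of the samples, $\ P^n[1/L]\,\|w-1\|_n\le AB\,\|\beta-1\|_n$.
\end{lemma}

The only probabilistic tool we need is the variance of a sample mean: $\E\|(Q^n-Q)h\|^2\le Q[\|h\|^2]/n$ for a fixed scalar or vector function $h$, and likewise for $P$. Lemma \ref{lem:density} and \eqref{eq:marg} give $Q[\gamma(x,\cdot)^2]\le BL(x)$. Hence for each fixed $x$,
\begin{equation}\label{eq:mc}
\|\alpha(x)-1\|_{L^2}\le\sqrt{BL(x)/n},\qquad
\big\|(Q^n-Q)[y\,\gamma(x,y)]\big\|_{L^2}\le r\sqrt{BL(x)/n}.
\end{equation}
The third lemma is the corresponding bound for $\beta$.

\begin{lemma}\label{lem:beta}
$\big(\E\|\beta-1\|_n^p\big)^{1/p}\le2A^{1/2}BA_p/\sqrt n$.
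\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Let $\Delta\triangleq Q^n|w-1|$. Then $\Delta\le\|w-1\|_n$, and $\Delta\le2$ because $w>0$ and $Q^nw=1$. By Lemma \ref{lem:stab},
\[
\Delta/B=\Delta\,P[1/L]\le AB\,\|\beta-1\|_n+2\,\big|(P^n-P)[1/L]\big|.
\]
The function $1/L$ takes values in $[0,1]$, so its variance is at most $1/4$ and the last term has $L^2$ norm at most $n^{-1/2}$. Lemma \ref{lem:beta} now yields
\begin{equation}\label{eq:Delta}
\|\Delta\|_{L^p}\le3A^{3/2}B^3A_p/\sqrt n.
\end{equation}

Fix $x$, and write $t=\Tnn(x)$ and $\gamma=\gamma(x,\cdot)$. By \eqref{eq:tilt}, the definition of $t$ reads $Q^n[(t-y)\gamma w]=0$. Therefore
\begin{align*}
t-\Teps(x)=Q[(t-y)\gamma]&=(Q-Q^n)[(t-y)\gamma]+Q^n[(t-y)\gamma\,(1-w)]\\
&=t\,(1-\alpha(x))+(Q^n-Q)[y\gamma]+Q^n[(t-y)\gamma\,(1-w)].
\end{align*}
Since $\|t\|\le r$, the first two terms are controlled by \eqref{eq:mc}. By Lemma \ref{lem:density}, the third has Euclidean norm at most $2rBL(x)\Delta$. Using \eqref{eq:Delta},
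\[
\|t-\Teps(x)\|_{L^p}\le\frac{2r\sqrt{BL(x)}+6rA^{3/2}B^4A_pL(x)}{\sqrt n}\le\frac{8rA^{3/2}B^4A_p}{\sqrt n}\,L(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:point} with $p=1$, using $\|\Tnn(x)-\Teps(x)\|\le2r$, and also with $p=2$. Integrating over $x$ gives
\[
\E\|\Tnn-\Teps\|_{L^2(P)}^2\le\min\Big\{\frac{16r^2A^{7/2}B^4}{\sqrt n},\ \frac{64r^2A^3B^8A_2^4}{n}\Big\}.
\]
Since $2pr\|x\|/\eps\le\|x\|^2/(2d\sigma^2)+2p^2s^2$, we have $A\le2e^{2s^2}$ and $A_2^2\le2e^{8s^2}$. Jensen's inequality gives $P[\|x\|^2]\le2d\sigma^2\log2$ and $B\le\exp(2rP[\|x\|]/\eps)\le e^{5s/2}$. Substituting these bounds gives $b_1$ and $b_2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:density}}
\begin{proof}
Let $u=\gamma(0,\cdot)$. By \eqref{eq:gamma},
\[
\frac{\gamma(x,y')}{\gamma(x,y)}=e^{\langle x,y'-y\rangle/\eps}\,\frac{u(y')}{u(y)},
\qquad\text{where}\qquad \frac1{L(x)}\le e^{\langle x,y'-y\rangle/\eps}\le L(x).
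\]
Integrate over $y'\sim Q$. By \eqref{eq:marg}, both $\gamma(x,\cdot)$ and $u$ have integral $1$, so $u(y)/L(x)\le\gamma(x,y)\le u(y)L(x)$. Integrating this over $x\sim P$ gives $u(y)/B\le1\le Au(y)$. Thus $1/A\le u\le B$ on $\Omega$, and both claims follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stab}}
\begin{proof}
Fix $x$ and omit it from $q$, $z$, $\hat\gamma$ and $L$. By Lemma \ref{lem:density}, $q(y')\le ABL\,q(y)$. Averaging over $y'$ with respect to the probability measure $w\,dQ^n$ gives $z\le ABL\,q(y)$ for every $y\in\Omega$. Now \eqref{eq:tilt}, together with $Q^nq=1$ and $Q^n[qw]=z$, gives
\begin{equation}\label{eq:key}
Q^n[(\hat\gamma-q)\,w]=\frac{Q^n[qw^2]-z^2}{z}=Q^n\Big[\frac qz\,(w-z)^2\Big]\ge\frac{\|w-z\|_n^2}{ABL}\ge\frac{\|w-1\|_n^2}{ABL}.
\end{equation}
The last step holds because the constant closest to $w$ in $\|\cdot\|_n$ is its mean $Q^nw=1$.

Average \eqref{eq:key} over $x\sim P^n$. Since $P^n[\hat\gamma(\cdot,y)]=1$ and $Q^n\beta=1$,
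\[
\frac{P^n[1/L]}{AB}\,\|w-1\|_n^2\le Q^n[(1-\beta)w]=Q^n[(1-\beta)(w-1)]\le\|\beta-1\|_n\,\|w-1\|_n.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:beta}}
\begin{proof}
Since $q=\gamma+(1-\alpha)q$ and $P[\gamma(\cdot,y)]=1$,
\[
\beta(y)-1=\xi(y)+\frac1n\sum_{i=1}^n(1-\alpha(X_i))\,q(X_i,y),\qquad\xi(y)\triangleq(P^n-P)[\gamma(\cdot,y)].
\]
Averaging $q(x,y')\le ABL(x)\,q(x,y)$ over $y\sim Q^n$ gives $q(x,\cdot)\le ABL(x)$. Hence $\|q(x,\cdot)\|_n^2\le ABL(x)\,Q^n[q(x,\cdot)]=ABL(x)$, and
\[
\|\beta-1\|_n\le\|\xi\|_n+\frac1n\sum_{i=1}^n|1-\alpha(X_i)|\sqrt{ABL(X_i)}.
\]
Conditioning on $Y_1,\dots,Y_n$ shows that $\E\|\xi\|_n^2\le(P\otimes Q)[\gamma^2]/n\le AB/n$. Conditioning on $X_i$ and using \eqref{eq:mc} with $p\le2$ shows that each summand has $L^p$ norm at most
\[
\Big(P\big[(BL/n)^{p/2}(ABL)^{p/2}\big]\Big)^{1/p}=A^{1/2}BA_p/\sqrt n.
\]
As $\sqrt{AB}\le A^{1/2}BA_p$, the triangle inequality in $L^p$ finishes the proof.
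\end{proof}

\section{Proof of Corollary \ref{cor:stat}}\label{sec:corproof}
\begin{proof}
Write $\hat D=D(P_X^m,P_Y^n;\hat{\mathtt R})$, $\bar D=D(P_X^m,P_Y^n;\mathtt R)$ and $h(x)=\|\hat{\mathtt R}(x)-\mathtt R(x)\|$. The Lipschitz condition gives $|\hat D-\bar D|\le4l\,(P_X^m+P_Y^n)h$. The mixture $P_\lambda$ is $\sigma^2$-subgaussian, and $h$ is independent of $P_X^m$ and $P_Y^n$. So Theorem \ref{thm:main} gives
\[
\E(\hat D-\bar D)^2\le32\,l^2\,\E\,(P_X+P_Y)[h^2]\le\frac{32\,l^2\delta}{\min(\lambda,1-\lambda)}.
\]
The range of $\mathtt R$ has diameter at most $\sqrt d$. Replacing one sample point of $P_X^m$ or of $P_Y^n$ therefore changes $\bar D$ by at most $4l\sqrt d/m$ or $4l\sqrt d/n$, respectively. By the Efron--Stein inequality, $\mathrm{Var}(\bar D)\le8l^2d\,(1/m+1/n)$.

Finally, only the diagonal terms of the double sums contribute to the bias of $\bar D$, so $|\E\bar D-D(P_X,P_Y;\mathtt R)|\le l\sqrt d\,(1/m+1/n)$. The three bounds together prove the claim.
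\end{proof}

\end{document}
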